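# Approximate stationary points of constrained minimax problems with Lipschitz Hessians in O(ε^{-17/9} log m) Lagrangian gradients: a QP-free method without a penalty parameter or a filter

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic QP-free method for nonconvex minimax problems with inequality constraints. Each evaluation returns the values of the $m$ problem functions and one weighted sum of their gradients. The Jacobian is never evaluated. Suppose that the objective and the gradients are bounded near the iterates and that the gradients and Hessians are Lipschitz continuous there. Then, from any starting point, the method finds an $\varepsilon$-Fritz John point, or an $\varepsilon$-stationary point of the constraint violation, in $O(\varepsilon^{-17/9}(1+\ln m))$ evaluations. The bound does not depend on the dimension, and no constraint qualification or strict complementarity is needed. Without the assumption on the Hessians the exponent is 2. As $\varepsilon\to0$, every feasible accumulation point of the outputs at which the constraints admit an error bound is a KKT point.

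## 1 Introduction

We consider the constrained minimax problem

$$
\min_{x\in\mathbb R^n}\ F(x)=\max_{i\in\mathcal I_1}f_i(x)\qquad\text{s.t.}\quad f_i(x)\le0,\ \ i\in\mathcal I_2, \tag{1}
$$

where $\mathcal I_1=\{1,\dots,l\}$, $\mathcal I_2=\{l+1,\dots,m\}$, and the $f_i$ are smooth and possibly nonconvex. We write $\Omega$ for the feasible set and $\xi(x)=\max\{0,\max_{i\in\mathcal I_2}f_i(x)\}$ for the violation.

QP-free methods obtain their steps from linear systems instead of quadratic programs. They go back to Panier, Tits and Herskovits [2], and Jian and Ma [3] gave one for (1). Su, Liu and Lu [1] proposed a version that uses neither a penalty function nor a filter. Their global convergence theorem [1, Theorem 4.1] states that accumulation points are KKT points. It assumes Lipschitz gradients, a bounded level set, bounded multipliers, bounded and uniformly positive definite quasi-Newton matrices, and the Mangasarian–Fromovitz constraint qualification (MFCQ). It gives no bound on the work.

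Bounds on the work depend on what is counted. Cartis, Gould and Toint [4, 5] and Drusvyatskiy and Paquette [6] need $O(\varepsilon^{-2})$ Jacobians and convex subproblems. Hinder and Ye [7] reach an approximate Fritz John point in $O(\varepsilon^{-7/4})$ trust-region steps that use Hessians. When $m$ is large a Jacobian is expensive, whereas reverse-mode differentiation gives one weighted sum of gradients at about the price of the function values. We therefore count **calls**

$$
(x,y)\ \longmapsto\ \Big(f_1(x),\dots,f_m(x),\ \sum_i y_i\nabla f_i(x)\Big),
$$

where $y$ is a probability vector. A Jacobian costs $m$ calls. In this model, methods for nonconvex–concave problems need $\varepsilon^{-5/2}$ calls up to logarithms [8, 9]. For finite maxima, $O(\varepsilon^{-2})$ was obtained under strict complementarity in [10].

For a single smooth function the exponent 2 is optimal under Lipschitz gradients [11]. Lipschitz Hessians lower it to $7/4$ [12, 13], which is again optimal [14]. The recent framework [15] carries unconstrained rates over to smooth objectives with inequality constraints. For a residual based on the exact normal cone, higher smoothness does not help in general [16]. Like [4, 5, 7], we allow an error $\varepsilon$ in complementarity.

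Our main result, Theorem 4.1, is a quantitative form of global convergence. Under the boundedness and Lipschitz assumptions of Section 3, an approximate stationary point is found within

$$
O\big(\varepsilon^{-17/9}(1+\ln m)\big)\ \text{calls}\quad\text{and}\quad O\big(\varepsilon^{-2}(1+\ln m)\big)\ \text{linear systems}
$$

if the Hessians are Lipschitz, or only $\frac12$-Hölder. We know of no earlier bound below $\varepsilon^{-2}$ calls whose dependence on $m$ is logarithmic. Nothing is assumed about multipliers, quasi-Newton matrices or constraint qualifications. With Lipschitz gradients only, as in [1], the theorem holds with exponent 2. Theorem 4.2 then gives KKT accumulation points under an error bound, which is weaker than MFCQ. That condition was used for augmented Lagrangian methods in [17]. We do not address the local superlinear rate of [1, Theorem 4.2].

The method draws on several known ideas.

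- Progress is measured by an improvement function, as in the method of centres [18], in two phases as in [5]. The maximum is smoothed by the entropy function.
- The Jacobian is replaced by Broyden's approximation, analysed by bounded deterioration [19]. Karmarkar, O'Carroll and Sidford [20] learn a matrix in order to save products in matrix games.
- Squared errors are subtracted inside exponential weights, as in online learning [21].
- Gradients are aggregated as in Wolfe's method [22], and an average of gradients is converted into the gradient at the average point as in [13, 23].

The main new step is to lower each $f_i$ by a multiple of its own squared secant residuals. An inaccurate Broyden matrix then produces descent, while the total change in each function stays below the tolerance. A second device, the use of several smoothing levels, turns movement of the multipliers into descent as well.

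Section 2 describes the algorithm. Section 3 shows that it is well defined and bounds the length of a stage. Section 4 proves the convergence theorems.

## 2 Description of algorithm

### Preliminaries

Unmarked norms are Euclidean, $\mathbf 1$ is the vector of ones, and $e^2$ is the componentwise square of a vector $e$. Let $y\in\mathbb R^m$ be a probability vector with $\|\sum_iy_i\nabla f_i(x)\|\le\varepsilon$. We call $(x,y)$ an **$\varepsilon$-Fritz John pair** if

$$
\xi(x)\le\varepsilon,\qquad \sum_{i\in\mathcal I_1}y_i\big(F(x)-f_i(x)\big)+\sum_{i\in\mathcal I_2}y_i|f_i(x)|\le\varepsilon. \tag{2}
$$

If this holds with $\varepsilon=0$ and $\lambda=\sum_{i\in\mathcal I_1}y_i>0$, then $x$ is a KKT point with multiplier $y/\lambda$. We call $(x,y)$ an **$\varepsilon$-infeasible stationary pair** if instead $y$ is supported on $\mathcal I_2$ and

$$
\xi(x)\ge\varepsilon/4,\qquad \sum_{i\in\mathcal I_2}y_i\big(\xi(x)-f_i(x)\big)\le\min\{\varepsilon,\ \xi(x)/3\}. \tag{3}
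$$

For a positive probability vector $y$, a vector $z$ and $\theta>0$, put

$$
S_\theta(y;z)=\theta\ln\sum_iy_i\exp(z_i/\theta),\qquad Y_\theta(y;z)_i=y_i\exp\frac{z_i-S_\theta(y;z)}{\theta}.
$$

The function $S_\theta$ is monotone in $z$, its gradient is the probability vector $Y_\theta$, and

$$
S_\theta(y;z+k\mathbf 1)=S_\theta(y;z)+k,\qquad S_\theta(y;z+z')=S_\theta(y;z)+S_\theta\big(Y_\theta(y;z);z'\big). \tag{4}
$$

The Hellinger distance $H(y,y')=\big(\sum_i(\sqrt{y_i}-\sqrt{y_i'})^2\big)^{1/2}$ satisfies $\|y-y'\|_1\le2H(y,y')$.

**Parameters.** The algorithm uses a Hölder exponent $\alpha\in[0,\frac12]$ and a bound $\Lambda\ge\varepsilon$ on the derivatives, both specified in Section 3. We divide all $f_i$ and $\varepsilon$ by $\Lambda$, which leaves (2) and (3) unchanged. Unless stated otherwise we therefore take $\Lambda=1$ and $\varepsilon\le1$. With a small absolute constant $\omega\in(0,1)$, set

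$$
\begin{gathered}
\delta=\frac{\varepsilon}{24},\qquad \nu=\frac{\delta}{8(1+\ln m)},\qquad r=\omega\nu,\\
T=\delta^{-\alpha/(3+3\alpha)},\qquad R=Tr,\qquad \gamma=\delta R,\qquad K=\lceil T^2\rceil .
\end{gathered}
$$

**Stages.** A stage that starts at $x^s$ works with the vector function $c$ given by

$$
\begin{aligned}
&c_i=f_i-\xi(x^s)\ \ (i\in\mathcal I_2) &&\text{if }\xi(x^s)>8\delta,\\
&c_i=f_i-F(x^s)\ \ (i\in\mathcal I_1),\quad c_i=f_i-8\delta\ \ (i\in\mathcal I_2) &&\text{if }\xi(x^s)\le8\delta .
\end{aligned} \tag{5}
$$

The first case is a *feasibility stage* and the second an *optimality stage*. In both, $\max_ic_i(x^s)=0$, and the aim is to reach $\max_ic_i(x)\le-\delta$. Let $p\le m$ be the number of components of $c$, and let $J(x)$ be its Jacobian. The stage maintains a $p\times n$ matrix $B$ and a vector of shifts $b\ge0$. Its progress is measured by

$$
\Psi(x,b)=S_{8\nu}\big(\mathbf 1/p;\ c(x)-b\big).
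$$

**Cycles.** A stage is divided into cycles. A cycle that starts at $(x^c,b^c)$ fixes the weights $y^c=Y_{8\nu}(\mathbf 1/p;c(x^c)-b^c)$ and decreases

$$
h(x,b)=S_{4\nu}\big(y^c;\ c(x)-b-c(x^c)+b^c\big).
$$

### Algorithm A

**Step 0 (Initialization).** Choose $x^0\in\mathbb R^n$ and set $x=x^0$.

**Step 1 (New stage).** Set $x^s=x$, define $c$ by (5), and set $B=0$, $b=0$.

**Step 2 (New cycle).** Set $(x^c,b^c)=(x,b)$ and compute $y^c$. Set $a=0\in\mathbb R^n$ and $j=0$.

**Step 3 (Model).** Compute

$$
y=Y_{4\nu}\big(y^c;c(x)-b-c(x^c)+b^c\big),\qquad g=J(x)^Ty,\qquad \tilde B=B+\mathbf 1(g-B^Ty)^T .
$$

Let $u=-a/\|a\|$, with $u=0$ if $a=0$. Let $q(t)$ be the vector of quadratic polynomials that interpolates $c(x+tu)-c(x)$ at $t=-R,0,R$. For $(t,s)\in\mathbb R\times\mathbb R^n$ define

$$
z(t,s)=q(t)+\tilde Bs,\qquad M(t,s)=S_\nu\big(y;z(t,s)\big)+\frac\gamma2\Big(\frac{t^2}{R^2}+\frac{\|s\|^2}{r^2}\Big).
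$$

Set $(t,s)=(0,0)$.

**Step 4 (Linear systems).**

*Step 4.1.* If $S_{2\nu}(y;z(t,s))\le-2\gamma$, go to Step 5.

*Step 4.2.* Put $y'=Y_\nu(y;z(t,s))$, $Q=\operatorname{diag}(y')-y'y'^T$ and $Z=[\,q'(t),\ \tilde B\,]$. Solve

$$
Vd=-\nabla M(t,s),\qquad V=\Gamma+\frac2\nu Z^TQZ,\qquad \Gamma=\frac{4\delta}{r}\begin{pmatrix}1&0\\0&T I_n\end{pmatrix}. \tag{6}
$$

*Step 4.3.* If $d^TVd>\delta r$, add $(\delta r/d^TVd)^{1/2}d$ to $(t,s)$ and go to Step 4.1. Otherwise set $\hat y=y'+\frac2\nu QZd$ and go to Step 6.

**Step 5 (Move).** Set $x'=x+tu$ and then $x=x'+s$. Go to Step 7.

**Step 6 (Test of the multiplier).** Compute $\hat g=J(x+tu)^T\hat y$.

*Step 6.1.* If $\|\hat g\|>17\delta T$, set $x'=x$ and $s=r\hat g/\|\hat g\|$, and go to Step 7.

*Step 6.2.* Otherwise increase $j$ by one, record $(x_j,y^j)=(x+tu,\hat y)$, and add $\hat g$ to $a$. If $j<K$, go to Step 3. If $j=K$, **stop** and return

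$$
\bar x=\frac1K\sum_{j=1}^Kx_j,\qquad \bar y=\frac1K\sum_{j=1}^Ky^j .
$$

**Step 7 (Update).** Compute $e=c(x'+s)-c(x')-Bs$. If $s\ne0$, set

$$
B\leftarrow B+\frac{es^T}{\|s\|^2},\qquad b\leftarrow b+\frac{e^2}{2\nu}. \tag{7}
$$

If $\Psi(x,b)>\Psi(x^c,b^c)-K\gamma$, go to Step 3. Otherwise go to Step 2 if $\max_ic_i(x)>-\delta$, and to Step 1 if not.

**Remark 2.1.** An *iteration* begins at each visit to Step 3. It is *serious* if it ends in Step 7 and *null* if it ends in Step 6.2. The *iterates* are the successive values of $x$. An iteration makes at most five calls, none of them in Step 4. In a feasibility stage, weight vectors are extended by zeros on $\mathcal I_1$.

**Remark 2.2.** The smoothing level $\nu$ is fixed by the tolerance. No parameter weighs the objective against the violation, and no filter is stored.

## 3 Implementation of algorithm

Let $\mathcal X$ be a set that contains the iterates. Remark 3.1 gives an explicit choice.

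**Assumption A1.** On each closed unit ball centred in $\mathcal X$, every $\nabla f_i$ has norm at most $\Lambda$ and is $\Lambda$-Lipschitz. Also $\sup_{\mathcal X}F-\inf_{\mathcal X}F\le\Delta<\infty$.

**Assumption A2.** If $\alpha>0$, then on the same balls every $f_i$ is twice differentiable and $\|\nabla^2f_i(x)-\nabla^2f_i(x')\|\le\Lambda\|x-x'\|^\alpha$.

For $\alpha=0$, A2 is empty. Lipschitz Hessians give A2 with $\alpha=\frac12$, after enlarging $\Lambda$ if necessary. We assume A1 and A2 from now on.

The letter $C$ denotes absolute constants. Up to Theorem 4.1 they do not depend on $\omega$. The proofs impose finitely many conditions of the form $C\omega\le1$, and we fix $\omega$ to satisfy them all.

Put $\rho=T^3r$ and $\chi=(\delta\rho/\nu)^{1/2}=(\omega\delta T^3)^{1/2}$. Since $\alpha\le\frac12$, we have $T\ge1$ and $T^9\delta\le1$. Hence

$$
\begin{gathered}
r\le R\le\rho\le\omega,\qquad KR\le2\rho,\qquad Rr\le\omega\gamma,\qquad \rho^{1+\alpha}\le\omega\delta,\\
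\chi^2\le\omega,\qquad K\gamma\le2\chi^2\nu,\qquad \rho^2\le\omega\nu,\qquad \rho\chi\le\omega\nu .
\end{gathered} \tag{8}
$$

**Lemma 3.1.** Let $y$ be a positive probability vector and $\theta>0$.

(a) $S_{2\theta}(y;z)\le S_\theta(y;z)-\theta H\big(y,Y_\theta(y;z)\big)^2$.

(b) If $\|e\|_\infty\le\theta/2$, then $S_{2\theta}(y;z+e-e^2/\theta)\le S_\theta(y;z)+y^Te$.

(c) If $\|z\|_\infty\le\theta/2$, then $S_\theta(y;z)\le y^Tz+z^T(\operatorname{diag}(y)-yy^T)z/\theta$.

(d) If $y'$ is a probability vector with $y'\le\exp(k)\,y$ and $k\ge0$, then $\sum_iy_i'\ln(y_i'/y_i)\le(5+4k)H(y,y')^2$.

*Proof.* (a) For $y'=Y_\theta(y;z)$,

$$
\exp\frac{S_{2\theta}(y;z)-S_\theta(y;z)}{2\theta}=\sum_i\sqrt{y_iy_i'}=1-\tfrac12H(y,y')^2 .
$$

Take logarithms.

(b) The Cauchy–Schwarz inequality gives $S_{2\theta}(y;z+z')\le S_\theta(y;z)+S_\theta(y;z')$. Since $\exp(v-v^2)\le1+v$ for $|v|\le\frac12$, we have $S_\theta(y;e-e^2/\theta)\le y^Te$.

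(c) Apply $\exp(v)\le1+v+v^2$, valid for $|v|\le1$, to $v=(z_i-y^Tz)/\theta$.

(d) Let $\phi(v)=v^2\ln v^2-v^2+1$. For $0\le v\le2$, the inequality $\ln v\le v-1$ gives $\phi(v)\le(2v+1)(v-1)^2\le5(v-1)^2$. For $v\ge2$ we have $\phi(v)\le4(v-1)^2\ln v^2$. The sum in (d) equals $\sum_iy_i\phi(\sqrt{y_i'/y_i})$. ∎

The next lemma shows that the shifts stay small, however the weights vary.

**Lemma 3.2.** Suppose that a stage has had at most $3/R$ serious iterations, each with $|t|\le3R$ and $\|s\|\le3r$. Then

$$
\text{every row of }B\text{ has norm at most }29,\qquad 0\le b\le\nu\mathbf 1 . \tag{9}
$$

*Proof.* Number these iterations $k=1,\dots,N$. Let $s_k,e_k$ be the vectors in (7), let $B_k$ be the updated matrix, and let $\bar J_k$ be the mean of $J$ over the segment $[x',x'+s_k]$. Then $e_k=(\bar J_k-B_{k-1})s_k$.

Fix $i$. Let $A_k'$ and $A_k$ be the norms of row $i$ of $B_{k-1}-\bar J_k$ and of $B_k-\bar J_k$. The update removes from this row its component along $s_k$, so

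$$
A_k^2=A_k'^2-e_{k,i}^2/\|s_k\|^2,
$$

where the quotient is read as zero if $s_k=0$.

Segment $k$ lies within $3r$ of the iterate that follows iteration $k$, and segment $k+1$ lies within $6R$ of it. Thus $A'_{k+1}\le A_k+9R$. Since $A_1'\le1$ and $9RN\le27$, we obtain $A_k\le A_k'\le28$ and $\sum_k(A_k'-A_k)\le28$. The first bound controls the rows of $B$. Together they give

$$
b_i\le\frac{9r^2}{2\nu}\sum_k(A_k'-A_k)(A_k'+A_k)\le C\omega^2\nu\le\nu. \qquad ∎
$$

Since $8\nu\ln p\le\delta-8\nu$, (9) implies that at every point $x$,

$$
\Psi(x,b)\le\max_ic_i(x)\le\Psi(x,b)+\delta-7\nu . \tag{10}
$$

**Lemma 3.3.** In Step 3 we have $\|q''\|_\infty\le1$, and for $|t|\le3R$,

$$
\|q'(t)-J(x+tu)u\|_\infty\le8\omega\delta,\qquad \|q(t)-c(x+tu)+c(x)\|_\infty\le24\omega\gamma .
$$

*Proof.* Each $q_i''$ is a central second difference of a function with 1-Lipschitz derivative, so $|q_i''|\le1$. The error $\phi(t)=c_i(x+tu)-c_i(x)-q_i(t)$ vanishes at $-R,0,R$. Hence $\phi'$ has a zero in $(-R,R)$.

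If $\alpha=0$, then $\phi'$ is 2-Lipschitz. If $\alpha>0$, then $\phi''$ also has a zero in $(-R,R)$, so $|\phi''|\le(4R)^\alpha$ on $[-3R,3R]$. In both cases $|\phi'|\le8R^{1+\alpha}\le8\omega\delta$ on this interval. Integration from $0$ gives the last bound. ∎

**Lemma 3.4.** Suppose that (9) holds at the start of an iteration. Then Step 4 solves at most $4T+1$ linear systems and ends with $|t|\le3R$, $\|s\|\le3r$ and $M(t,s)\le0$. If it leads to Step 6, then $\hat y$ is a probability vector and

$$
\hat y\le2y',\qquad H(y,\hat y)^2\le\frac{8\gamma}\nu,\qquad |q'(t)^T\hat y|\le4\delta,\qquad \|\tilde B^T\hat y\|\le4\delta T . \tag{11}
$$

*Proof.* The matrix $V$ is positive definite, and $w^TVw\le\delta r$ implies $\|w\|\le r/2$.

We argue by induction, starting from $M(0,0)=0$. Suppose that $M(t,s)\le0$ and the test in Step 4.1 fails. Lemma 3.1(a) gives

$$
-M(t,s)+\frac\gamma2\Big(\frac{t^2}{R^2}+\frac{\|s\|^2}{r^2}\Big)+\nu H(y,y')^2<2\gamma . \tag{12}
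$$

In particular $|t|\le2R$ and $\|s\|\le2r$. By (9) and Lemma 3.3, the rows of $Z$ have norm at most $C$.

Let $w=(w_t,w_s)$ satisfy $\|w\|\le r/2$. Adding $w$ to $(t,s)$ changes $z$ by $Zw+\frac12q''w_t^2$, and $\|Zw\|_\infty\le C\omega\nu$. By (4) and Lemma 3.1(c), $M$ changes by at most

$$
\nabla M^Tw+\frac1\nu w^TZ^TQZw+\frac12\Big(1+\frac\delta R\Big)w_t^2+\frac{\delta T}{2r}\|w_s\|^2\le\nabla M^Tw+\tfrac12w^TVw .
$$

For the increment in Step 4.3 we have $w^TVw=\delta r$ and $\nabla M^Tw\le-\delta r$. So $M$ falls by at least $\delta r/2=\gamma/(2T)$. Together with (12), this proves the count and the bounds on $t$, $s$ and $M$.

Now suppose that $d^TVd\le\delta r$. Then

$$
\hat y_i=y_i'\Big(1+\frac2\nu\big((Zd)_i-y'^TZd\big)\Big),
$$

so $0\le\hat y\le2y'$ and $\mathbf 1^T\hat y=1$. Moreover,

$$
H(y',\hat y)^2\le\sum_i\frac{(\hat y_i-y_i')^2}{y_i'}=\frac4{\nu^2}d^TZ^TQZd\le\frac{2\gamma}\nu .
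$$

By (12) the same bound holds for $H(y,y')^2$, and the triangle inequality gives the bound on $H(y,\hat y)$. Finally, (6) can be written as

$$
Z^T\hat y=-\gamma\big(t/R^2,\ s/r^2\big)-\Gamma d .
$$

The last two bounds in (11) follow from $|t|\le2R$, $\|s\|\le2r$ and $\|d\|\le r/2$. ∎

**Lemma 3.5.** If (9) holds at the start of a serious iteration, then that iteration lowers $h$ by at least $\gamma$.

*Proof.* Let $x$ and $B$ denote the values at the start of the iteration. By (9), $\|e\|_\infty\le Cr\le\nu$. By (4), the change in $h$ is $S_{4\nu}(y;v)$, where $v$ is the change in $c(x)-b$.

*Case 1: the iteration passes through Step 5.* Here $v=c(x')-c(x)+Bs+e-e^2/(2\nu)$. By Lemma 3.3,

$$
v\le z(t,s)+e-\frac{e^2}{2\nu}+\big(24\omega\gamma-(g-B^Ty)^Ts\big)\mathbf 1 .
$$

Lemma 3.1(b) with $\theta=2\nu$ and the test in Step 4.1 give

$$
S_{4\nu}(y;v)\le-2\gamma+24\omega\gamma+y^Te-(g-B^Ty)^Ts .
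$$

The matrix $B$ cancels from the last two terms:

$$
y^Te-(g-B^Ty)^Ts=y^T\big(c(x'+s)-c(x')-J(x)s\big)\le18Rr\le18\omega\gamma .
$$

Hence $S_{4\nu}(y;v)\le-\gamma$.

*Case 2: the iteration passes through Step 6.1.* Here $v=-e^2/(2\nu)$. We have $\hat g^Ts>17\gamma$, while $\hat y^T\tilde Bs\le4\gamma$ by (11). Also

$$
\hat g-\tilde B^T\hat y=\big(J(x+tu)-J(x)\big)^T\hat y+\big(J(x)-B\big)^T(\hat y-y),
$$

and $\|e-(J(x)-B)s\|_\infty\le r^2/2$. Taking the inner product with $s$ gives

$$
(\hat y-y)^Te\ge13\gamma-C\omega\gamma .
$$

On the other hand, put $\eta_i=\sqrt{\hat y_i}-\sqrt{y_i}$, so that $\hat y_i-y_i=2\sqrt{y_i}\,\eta_i+\eta_i^2$. By (11),

$$
(\hat y-y)^Te\le2\|\eta\|\,(y^Te^2)^{1/2}+\|\eta\|^2\|e\|_\infty\le\Big(\frac{32\gamma}\nu\,y^Te^2\Big)^{1/2}+C\omega\gamma .
$$

The square root is therefore at least $12\gamma$, and so $y^Te^2\ge4\gamma\nu$. Using $\exp(-k)\le1-k/2$ for $0\le k\le1$, we conclude that

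$$
S_{4\nu}(y;v)\le4\nu\ln\Big(1-\frac{y^Te^2}{16\nu^2}\Big)\le-\frac{y^Te^2}{4\nu}\le-\gamma. \qquad ∎
$$

**Theorem 3.1.** Every stage has at most $6/R$ iterations. Throughout the stage, (9) holds, and the iterates satisfy $h\le0$ and $\Psi\le0$. At the start of every iteration,

$$
\Psi(x^c,b^c)>-2\delta+7\nu,\qquad H(y^c,y)\le\chi . \tag{13}
$$

All points evaluated during a cycle lie within $12\rho$ of $x^c$.

*Proof.* We show by induction over the iterations of the stage that the hypothesis of Lemma 3.2 holds. It holds initially. Suppose it has held at the start of every iteration up to the current one. Then (9), (10) and Lemmas 3.4 and 3.5 apply to all of these iterations.

Consider a cycle after $N$ serious iterations. By (4) and Lemmas 3.1(a) and 3.5, with $y$ given by the formula in Step 3,

$$
\Psi(x,b)-\Psi(x^c,b^c)\le h(x,b)-4\nu H(y^c,y)^2\le-N\gamma-4\nu H(y^c,y)^2 . \tag{14}
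$$

If the cycle continues, the left side exceeds $-K\gamma$. Then $N<K$ and $H(y^c,y)^2\le K\gamma/(4\nu)\le\chi^2$. So a cycle has at most $K$ serious iterations. It also has at most $K$ null iterations, and it stays within $6RK\le12\rho$ of $x^c$.

The stage starts with $\Psi\le0$, and each completed cycle lowers $\Psi$ by at least $K\gamma$. Every cycle starts with $\max_ic_i(x^c)>-\delta$, which by (10) gives the first inequality in (13). Hence at most $2\delta/(K\gamma)+1$ cycles have begun. Since $K\gamma\le\delta$, the number of serious iterations, including the current one, is at most $3\delta/\gamma=3/R$. This completes the induction. The same count applies to null iterations. ∎

**Remark 3.1.** By (10), every iterate of a stage satisfies $\max_ic_i(x)\le\delta$. The proof uses A1 and A2 only around iterates already generated. By induction we may therefore take

$$
\mathcal X=\{x:\ \xi(x)\le\xi(x^0)+\varepsilon\},
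$$

intersected with $\{x:F(x)\le F(x^0)+\varepsilon\}$ if $x^0$ is feasible. If this set is bounded, A1 holds for all data with locally Lipschitz gradients, and A2 holds with $\alpha=\frac12$ for all data with locally Lipschitz Hessians.

## 4 Convergence of algorithm

We first show that $K$ null iterations in one cycle certify stationarity.

**Lemma 4.1.** If Algorithm A stops, then $\bar y$ is a probability vector and

$$
\|J(\bar x)^T\bar y\|\le23\delta,\qquad \max_ic_i(\bar x)\le\delta,\qquad \bar y^Tc(\bar x)\ge-2\delta . \tag{15}
$$

*Proof.* Each $y^j$ is a probability vector by Lemma 3.4. By (8), (11) and Theorem 3.1,

$$
\|x_j-x^c\|\le12\rho,\qquad \|\bar x-x^c\|\le12\rho,\qquad H(y^c,y^j)\le C\chi . \tag{16}
$$

*The gradient.* In a null iteration, Lemma 3.3 and (11) give $\hat g^Tu\ge-5\delta$. Therefore

$$
\|a+\hat g\|^2\le(\|a\|+5\delta)^2+(17\delta T)^2 .
$$

By induction, $\|a\|\le5\delta j+17\delta T\sqrt j$ after $j$ null iterations. Since $K\ge T^2$, the final aggregate $a=\sum_jJ(x_j)^Ty^j$ satisfies $\|a\|/K\le22\delta$. Next,

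$$
J(\bar x)^T\bar y-\frac aK=\frac1K\sum_j\big(J(\bar x)-J(x_j)\big)^Ty^c+\frac1K\sum_j\big(J(\bar x)-J(x_j)\big)^T(y^j-y^c).
$$

The first average has norm at most $C\rho^{1+\alpha}$. For $\alpha=0$ this follows from A1. For $\alpha>0$, expand the gradient of $(y^c)^Tc$ about $\bar x$; the linear terms cancel because $\bar x$ is the mean of the $x_j$. By (16), the second average has norm at most $C\rho\chi$. Both bounds are at most $C\omega\delta$ by (8), which proves the first inequality.

*The upper bound on $c$.* Consider the null iteration that records $x_j=x+tu$. Lemma 3.4 gives $S_\nu(y;z(t,s))\le0$. Lemma 3.3 and (9) give $\|c(x_j)-c(x)-z(t,s)\|_\infty\le C\omega\nu$. By (4), Lemma 3.1(a) and Theorem 3.1,

$$
\Psi(x_j,b)\le\Psi(x^c,b^c)+h(x,b)+S_{4\nu}\big(y;c(x_j)-c(x)\big)\le C\omega\nu\le\nu .
$$

So $c_i(x_j)\le\delta-6\nu$ for all $i$, by (10). Taylor expansion about $\bar x$ now gives

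$$
c_i(\bar x)\le\frac1K\sum_jc_i(x_j)+C\rho^2\le\delta .
$$

*The lower bound.* In the same iteration,

$$
\|c(x)-b-c(x^c)+b^c\|_\infty\le12\rho+\nu,\qquad \|z(t,s)\|_\infty\le CR .
$$

The definitions of $y$ and $y'$, together with $y^j\le2y'$, give $y^j\le\exp\big(C(1+\rho/\nu)\big)y^c$. By Lemma 3.1(d), (16) and (8),

$$
8\nu\sum_iy^j_i\ln\frac{y_i^j}{y_i^c}\le C(\nu+\rho)\chi^2\le\nu .
$$

By the definition of $y^c$, we have $c_i(x^c)-b_i^c=\Psi(x^c,b^c)+8\nu\ln(py_i^c)$. Also $b^c\ge0$ and $\sum_iy_i^j\ln(py_i^j)\ge0$. Hence, by (13),

$$
(y^j)^Tc(x^c)\ge\Psi(x^c,b^c)-8\nu\sum_iy^j_i\ln\frac{y_i^j}{y_i^c}\ge-2\delta+6\nu .
$$

Average over $j$ and expand $\bar y^Tc$ about $\bar x$. The gradient bound already proved gives

$$
\bar y^Tc(\bar x)\ge\bar y^Tc(x^c)-C\delta\rho-C\rho^2\ge-2\delta,
$$

because $\delta\rho=\chi^2\nu\le\omega\nu$ and $\rho^2\le\omega\nu$. ∎

We state the main theorem in the original units.

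**Theorem 4.1.** Let $\alpha\in[0,\frac12]$, let A1 and A2 hold, and let $0<\varepsilon\le\Lambda$. Put

$$
D=(1+\ln m)\Big(1+\frac{\xi(x^0)+\Delta}{\varepsilon}\Big).
$$

Algorithm A stops after at most

$$
C\,D\,\Big(\frac\Lambda\varepsilon\Big)^{1-\frac{\alpha}{3+3\alpha}}\ \text{calls}\qquad\text{and}\qquad C\,D\,\frac\Lambda\varepsilon\ \text{linear systems},
$$

where $C$ is an absolute constant. It returns an $\varepsilon$-Fritz John pair or an $\varepsilon$-infeasible stationary pair. If $x^0$ is feasible, it returns the former.

In particular, for fixed $\Lambda$, $\Delta$ and $\xi(x^0)$, the number of calls is $O(\varepsilon^{-17/9}(1+\ln m))$ when $\alpha=\frac12$, and $O(\varepsilon^{-2}(1+\ln m))$ when $\alpha=0$.

*Proof.* Normalize so that $\Lambda=1$. A completed feasibility stage lowers $\xi$ by at least $\delta$. A completed optimality stage lowers $F$ by at least $\delta$ and ends with $\xi\le7\delta$, so the next stage is again an optimality stage. Hence there are at most $1+(\xi(x^0)+\Delta)/\delta$ stages.

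By Theorem 3.1 and Lemma 3.4, a stage makes at most $30/R$ calls and solves at most $6(4T+1)/R\le30/r$ systems. Substituting the values of $r$ and $R$ gives both counts.

It remains to interpret (15). It gives the gradient bound, and it shows that the numbers $\sigma_i=\delta-c_i(\bar x)$ satisfy

$$
\sigma_i\ge0,\qquad \sum_i\bar y_i\sigma_i\le3\delta .
$$

Suppose the last stage is an optimality stage, as it must be if $x^0$ is feasible. Then $F(\bar x)-f_i(\bar x)\le\sigma_i$ for $i\in\mathcal I_1$, and $f_i(\bar x)=9\delta-\sigma_i$ for $i\in\mathcal I_2$. Thus $\xi(\bar x)\le9\delta$, and the sum in (2) is at most $12\delta$. So (2) holds. For later use, with $\lambda=\sum_{i\in\mathcal I_1}\bar y_i$ we also have

$$
\sum_{i\in\mathcal I_2}\bar y_if_i(\bar x)\ge9\delta\big(\tfrac23-\lambda\big). \tag{17}
$$

Suppose instead that the last stage is a feasibility stage. Then

$$
6\delta<\xi(x^s)-2\delta\le\sum_i\bar y_if_i(\bar x)\le\xi(\bar x)\le\xi(x^s)+\delta .
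$$

Since $\xi(x^s)>8\delta$, we have $\xi(x^s)-2\delta\ge\frac23(\xi(x^s)+\delta)$, and (3) follows. ∎

**Remark 4.1.** With $\mathcal X$ as in Remark 3.1, the constant $\Lambda$ need not be known. Start with the guess $\Lambda=\varepsilon$. Double the guess and restart the current stage from $x^s$ whenever a count in Lemma 3.4 or Theorem 3.1 is exceeded, or the output violates Lemma 4.1. A completed stage gains $\varepsilon/24$ in the original units whatever the guess, and no restart occurs once the guess is valid. The costs of the abandoned stages are bounded by a geometric sum, so Theorem 4.1 holds with a larger $C$.

We now pass from Fritz John points to KKT points, again with $\Lambda=1$.

**Lemma 4.2.** Let $0<\kappa\le1$ and $\varepsilon\le\kappa^2/12$. Suppose that the output satisfies $\xi(\bar x)\le\kappa^2/2$ and $\operatorname{dist}(\bar x,\Omega)\le\xi(\bar x)/\kappa$. Then it is an $\varepsilon$-Fritz John pair with $\lambda=\sum_{i\in\mathcal I_1}\bar y_i\ge\kappa/4$.

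*Proof.* Let $\tilde x$ be a feasible point nearest to $\bar x$, and put $\tau=\|\tilde x-\bar x\|\le\frac12$. Both points lie in the unit ball about $x^c$. The gradient of $\sum_{i\in\mathcal I_2}\bar y_if_i$ at $\bar x$ has norm at most $\varepsilon+\lambda$, and this function is nonpositive at $\tilde x$. Hence

$$
\sum_{i\in\mathcal I_2}\bar y_if_i(\bar x)\le(\varepsilon+\lambda)\tau+\tfrac12\tau^2 . \tag{18}
$$

In a feasibility stage $\lambda=0$, and (3) and (18) would give

$$
\frac23\le\frac\varepsilon\kappa+\frac{\xi(\bar x)}{2\kappa^2}\le\frac13,
$$

which is impossible. So the last stage is an optimality stage, and $\tau\le9\delta/\kappa$. Now (17) and (18) give

$$
\frac23-\lambda\le\frac{\varepsilon+\lambda}\kappa+\frac{9\delta}{2\kappa^2}\le\frac\lambda\kappa+\frac16 .
$$

Therefore $\lambda\ge\kappa/4$. ∎

**Theorem 4.2.** Run Algorithm A from $x^0$ with tolerances $\varepsilon_k\to0$, and suppose that A1 and A2 hold with the same constants for all runs. The choice $\alpha=0$ is allowed. Let $x^*$ be an accumulation point of the outputs $\bar x^k$.

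(i) If $x^*$ is infeasible, then $0$ lies in the convex hull of the gradients of the most violated constraints at $x^*$. This case does not occur if $x^0$ is feasible.

(ii) If $x^*$ is feasible, it is a Fritz John point.

(iii) If $x^*$ is feasible and $\operatorname{dist}(x,\Omega)\le\xi(x)/\kappa$ near $x^*$ for some $\kappa\in(0,1]$, then $x^*$ is a KKT point. Along any subsequence converging to $x^*$, for large $k$ the multipliers $\mu^k=\bar y^k/\lambda_k$, where $\lambda_k=\sum_{i\in\mathcal I_1}\bar y_i^k$, satisfy $\|\mu^k\|_1\le4/\kappa$. Moreover, $(\bar x^k,\mu^k)$ satisfies the KKT conditions with residuals at most $4\varepsilon_k/\kappa$.

*Proof.* Pass to a subsequence on which $\bar x^k\to x^*$, the vectors $\bar y^k$ converge, and all outputs are of the same kind. The limit of (2) gives a feasible Fritz John point. The limit of (3) gives a vanishing convex combination of the gradients $\nabla f_i(x^*)$ with $i\in\mathcal I_2$ and $f_i(x^*)=\xi(x^*)$. If $\xi(x^*)=0$, this is again a Fritz John multiplier. Together with Theorem 4.1, this proves (i) and (ii).

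In (iii), the hypotheses of Lemma 4.2 hold for large $k$ along the subsequence, so $\lambda_k\ge\kappa/4$. Divide the gradient and complementarity bounds by $\lambda_k$ and take limits. ∎

**Remark 4.2.** MFCQ at a feasible point implies the error bound in (iii) [24]. The converse fails, for example for a linear equation written as two inequalities. If MFCQ is also imposed on the most violated constraints at infeasible points, case (i) is excluded. Every accumulation point is then a KKT point, which is the conclusion of [1, Theorem 4.1]. Here the boundedness of the multipliers is proved rather than assumed.

## 5 Conclusion

Under A1 and Lipschitz Hessians, Algorithm A finds an approximate stationary point of (1) with $O(\varepsilon^{-17/9}(1+\ln m))$ Lagrangian gradients and function evaluations. It needs no Jacobian, quadratic program, penalty parameter, filter or constraint qualification.

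The class with $m=1$ contains smooth unconstrained minimization. The exponent 2 for $\alpha=0$ is therefore optimal by [11]. With Lipschitz Hessians, the best deterministic exponent lies between $7/4$ [14] and $17/9$, and we have not determined it.

Our bounds count calls and linear systems. Storage and arithmetic grow with $m$ and $n$, since $B$ is dense and each system has order $n+1$. The constants have not been optimized, and we report no numerical experiments.
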